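\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[claim]{Proposition}
\newtheorem{definition}[claim]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[claim]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\Ber{{\sf Ber}}
\def\d{\mathrm{d}}
\def\hx{\widehat{x}}
\def\cW{{\cal W}}
\def\cA{{\cal A}}
\def\Smmse{{\sf S\text{-}mmse}}
\def\Rsw{R_{\sf SW}}
\def\Rmv{R_{\sf mv}}
\newcommand\norm[1]{\lVert{#1}\rVert}

\title{Rate-optimal Hints for Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In sparse Principal Component Analysis (PCA) with a linear number of non-zero coordinates, the data do not determine the support of the signal. We ask how long a message about the signal must be for an efficient algorithm to finish the recovery. For the spiked Wigner model with any finite prior, we give a single-letter formula for the best trade-off between message length and squared error, over all encoders and all decoders that use $o(n)$ adaptive matrix--vector products. An Approximate Message Passing (AMP) scheme attains it in polynomial time. For the Bernoulli prior, such decoders reach the Slepian--Wolf limit at every signal-to-noise ratio if and only if state evolution always has a unique fixed point. Otherwise there is a computational gap, and it opens while the fixed point is still unique and AMP is still Bayes optimal.
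\end{abstract}

\section{Introduction}

Consider the \emph{spiked Wigner} model
\begin{align}
Y=\sqrt{\frac{\lambda}{n}}\,xx^\sT+Z. \label{eqn:model}
\end{align}
The coordinates of $x\in\reals^n$ are i.i.d.\ $\Ber(\eps)$. The noise $Z$ is symmetric and independent of $x$, with independent entries $Z_{ij}\sim\normal(0,1)$ for $i<j$ and $Z_{ii}\sim\normal(0,2)$. For a law $p$ on $\reals$, let $\Smmse(p,\gamma)$ be the minimum mean squared error in estimating $X_0\sim p$ from $\sqrt{\gamma}X_0+N$, where $N\sim\normal(0,1)$ is independent of $X_0$. Deshpande and Montanari \cite{DM} proved that approximate message passing (AMP) estimates $xx^\sT$ with asymptotically optimal squared error, provided that the equation
\begin{align}
\gamma/\lambda=\eps-\Smmse(\Ber(\eps),\gamma) \label{eqn:fixed}
\end{align}
has a single solution $\gamma\ge0$ for every $\lambda>0$. This is the case when $\eps$ exceeds a critical density $\eps_*$. They chose the squared error because, in this regime, no algorithm recovers the support of $x$.

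This paper asks how much help makes support recovery possible. An encoder who sees $x$, but not $Y$, sends a message of $nR$ nats. A decoder must then find $x$ exactly from $Y$ and the message. With no restriction on the decoder, the least rate is the Slepian--Wolf rate
\begin{align*}
\Rsw(\lambda)=\lim_{n\to\infty}\frac1nH(x|Y),
\end{align*}
and it is attained by exhaustive search. We compare it with the least rate $\Rmv(\lambda)$ for decoders that access $Y$ through $o(n)$ adaptively chosen products $Yv$. This class contains AMP, power and Lanczos iterations, and gradient methods, each run for $o(n)$ steps. Computation between products is unlimited, and the encoder is arbitrary.

Our main result is a formula for $\Rmv$. It has the following consequence.

\begin{theorem}\label{thm:intro}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose Eq.~\eqref{eqn:fixed} has exactly one solution for every $\lambda>0$, as it does when $\eps>\eps_*$. Then $\Rmv(\lambda)=\Rsw(\lambda)$ for all $\lambda>0$. Every larger rate is attained with polynomial-time encoding and decoding, and a bounded number of products.
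\item[(b)] Otherwise, there is a smallest $\lambda_d>0$ at which Eq.~\eqref{eqn:fixed} has several solutions, and $\Rmv(\lambda)>\Rsw(\lambda)$ on an open interval containing $\lambda_d$.
\end{enumerate}
\end{theorem}

\begin{remark}
The interval in (b) extends \emph{below} $\lambda_d$. There the fixed point is unique, so AMP attains the minimum mean squared error \cite{DM,LM}. Thus one can compute the posterior mean from a few products, and still need a linear number of products to decode at the optimal rate.
\end{remark}

\begin{remark}
The lower bound uses no complexity assumption, and the range $o(n)$ is the natural one, since $n$ products reveal $Y$. It is not a lower bound against all polynomial-time algorithms. It uses rotation invariance of $Z$, which is why our diagonal noise has variance $2$, where \cite{DM} has variance $1$.
\end{remark}

\subsection*{Background and Motivation}

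The proof in \cite{DM} is an area argument: the integral over $\lambda$ of the error of AMP equals four times the entropy of the prior, which leaves no room for a better estimator. By the same identity, the part of this area beyond $\lambda$ is $4\Rsw(\lambda)$. Theorem~\ref{thm:intro}(a) shows that this remaining entropy is all that an efficient decoder needs to be told.

Estimation from $Y$ alone is now well understood. The limiting mutual information is known for general priors \cite{BDM,LM}. For small $\eps$ there is a \emph{hard phase}, an interval of $\lambda$ in which AMP stops at a suboptimal fixed point \cite{LKZ}. AMP is optimal among first-order methods with a bounded number of steps \cite{CMW,MWu}. It is also optimal among low-degree polynomials \cite{MWe,Li}, up to degree $o(n)$ under a stability condition \cite{FJSW}.

These lower bounds concern separable priors and side information. They do not cover our problem, because conditionally on a message the signal lies in an arbitrary code, which may have been designed to help the decoder. We show that every code behaves like a scalar side channel that improves as decoding proceeds. Two constraints then determine the rate:
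\begin{LaTeXdescription}
\item[Progress:] to reach effective signal-to-noise ratio $\gamma$, the decoder must have squared error at most $\eps-\gamma/\lambda$ per coordinate.
\item[Irreversibility:] side information used at one value of $\gamma$ is still there at larger values, where it makes part of the data redundant.
\end{LaTeXdescription}
The second constraint produces the gap below $\lambda_d$.

\subsection*{Other related work}

For memoryless side information, the lossless and lossy coding problems were solved by Slepian and Wolf \cite{SW} and by Wyner and Ziv \cite{WZ}. Our encoder uses successive Wyner--Ziv layers, as in \cite{SM}. Matching a code to an iterative detector by comparing areas is a familiar idea in coding theory \cite{AKB,BN}, and the Maxwell decoder \cite{MMU} interprets such areas as numbers of guessed bits.

The closest work we know is by Liu, Liang, Ma and Ping \cite{LLMP}. They show that AMP with a matched code reaches the constrained capacity of a random linear channel when the fixed point is unique. Theorem~\ref{thm:intro}(a) is a counterpart for model \eqref{eqn:model}. The converse over all codes and all matrix--vector decoders, the exact rate when matching fails, and the gap at a unique fixed point appear to be new.

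The effect of revealing random coordinates on a hard phase was studied by statistical physics methods in \cite{ZMZ,GDKZ}. In particular, \cite{GDKZ} observes that revealing coordinates one at a time can lead an easy problem into a hard phase. Our results optimize over all ways of revealing information about $x$.

\subsection*{Organization}

Section~\ref{sec:alg} describes the decoder and states the general formula, Theorem~\ref{thm:main}. Section~\ref{sec:proof} proves it. Section~\ref{sec:cons} derives its consequences, including Theorem~\ref{thm:intro}.

\section{Algorithm and main results}\label{sec:alg}

From now on the $x_i$ are i.i.d.\ from a law $\pi$ whose support ${\cal X}\subset[-b,b]$ is finite and has at least two points. We write $X_0\sim\pi$, $\rho=\E X_0^2$ and $m(\gamma)=\Smmse(\pi,\gamma)$. Logarithms are natural. Given orthonormal vectors $v_1,v_2,\dots$, we let $P_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$, with $P_0=I$.

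\subsection{Approximate Message Passing with hints}

Let $W_0,\dots,W_K$ be finite-valued random variables, called \emph{hints}, jointly distributed with $X_0$. We require $W_{k-1}$ to be a function of $W_k$, and take $W_{-1}$ constant. Using a seed $\omega$ shared with the decoder, the encoder generates vectors $w^0,\dots,w^K$ so that the rows $(x_i,w_i^0,\dots,w_i^K)$ are i.i.d.\ copies of $(X_0,W_0,\dots,W_K)$. It sends a compressed description $M_k$ of each $w^k$. The decoder opens $M_k$ with the help of its current iterate.

Given numbers $0=\gamma_0<\dots<\gamma_K$, put $\Delta_k=\gamma_k-\gamma_{k-1}$ and $U_k=\gamma_kX_0+B_{\gamma_k}$, where $B$ is an independent standard Brownian motion. The denoisers are
\begin{align*}
f_k(w,u)=\E\{X_0|W_k=w,U_k=u\}
=\frac{\sum_a a\,\prob(X_0=a|W_k=w)\,e^{au-\gamma_ka^2/2}}{\sum_a\prob(X_0=a|W_k=w)\,e^{au-\gamma_ka^2/2}}.
\end{align*}
They act coordinatewise and are $b^2$-Lipschitz in $u$. The decoder is Algorithm~\ref{alg:amp}, which is written in the orthogonalized form of \cite{MWu}. The descriptions $M_k$ are constructed in Section~\ref{sec:ach}.

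\begin{algorithm}
\caption{AMP with hints}\label{alg:amp}
{\bf Input:} products with $Y$, the message $(M_0,\dots,M_K)$, and the seed $\omega$.\\
Set $y^0=0$. For $k=0,\dots,K$, recover $w^k$ from $(M_k,w^{k-1},y^k,\omega)$ and set $\hx^k=f_k(w^k,y^k)$. If $k<K$, compute
\begin{align*}
v_{k+1}&=P_k\hx^k/\norm{P_k\hx^k},\\
y^{k+1}&=y^k+\sqrt{\Delta_{k+1}}\,P_{k+1}Yv_{k+1}+\Delta_{k+1}\hx^k.
\end{align*}
(If $P_k\hx^k=0$, take any unit vector $v_{k+1}$ in the range of $P_k$.)\\
{\bf Output:} $\hx^K$.
\end{algorithm}

\subsection{State evolution}

We choose the $\gamma_k$ by the recursion
\begin{align}
\gamma_0=0,\qquad \gamma_{k+1}=\lambda\,\E\{f_k(W_k,U_k)^2\}=\lambda\big(\rho-\E\{(X_0-f_k(W_k,U_k))^2\}\big). \label{eqn:SE}
\end{align}
Then $y^k$ behaves like an observation of $x$ at signal-to-noise ratio $\gamma_k$.

\begin{lemma}\label{lem:SE}
Suppose \eqref{eqn:SE} gives $\gamma_0<\dots<\gamma_K$, and run Algorithm~\ref{alg:amp} with the true hints. On an enlarged probability space there are i.i.d.\ $\normal(0,I_n)$ vectors $g_1,\dots,g_K$, independent of $(x,\omega)$, such that for all $k\le K$,
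\begin{align*}
\norm{y^k-\bar y^k}=o_P(\sqrt n),\qquad\text{where}\quad \bar y^k=\gamma_kx+\sum_{j\le k}\sqrt{\Delta_j}\,g_j.
\end{align*}
\end{lemma}

\subsection{Main Result}

A \emph{code of rate $R$ with $T$ products} consists of a seed $\omega$ independent of $(x,Z)$, a message $M=M(x,\omega)$ with at most $e^{nR}$ values, and a decoder. The decoder observes $Yv_1,\dots,Yv_T$, where each $v_t$ is a measurable function of $(M,\omega)$ and the earlier products. It then outputs $\hx\in\reals^n$.

We call $R$ \emph{achievable at distortion $D$} if there are codes of rate $R$ with $T=o(n)$ products such that $\prob(\norm{\hx-x}^2>nD)\to0$. Let $\Rmv(\lambda,D)$ be the infimum of these rates. The case $D=0$ is exact recovery, so $\Rmv(\lambda)=\Rmv(\lambda,0)$. The rate $\Rsw(\lambda)$ is defined in the same way with $D=0$ and $T=n$.

\begin{definition}
A \emph{schedule} is a filtration $\cW=(\cW_\gamma)_{\gamma\ge0}$ on a probability space carrying $X_0\sim\pi$. Let $p_\gamma$ be the conditional law of $X_0$ given $\cW_\gamma$. The \emph{error curve} and the \emph{cost} of $\cW$ are
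\begin{align*}
e_\cW(\gamma)=\E\{\Smmse(p_\gamma,\gamma)\},\qquad
C(\cW)=H(\pi)-\frac12\int_0^\infty e_\cW(\gamma)\,\d\gamma.
\end{align*}
The schedule is \emph{admissible} if, for all $\gamma\ge0$,
\begin{align*}
e_\cW(\gamma)\le L_D(\gamma)\equiv\max\{\rho-\gamma/\lambda,\,D\}.
\end{align*}
\end{definition}

The processes $(p_\gamma)$ that arise are exactly the martingales with mean $\pi$ in the simplex of laws on ${\cal X}$: given such a martingale, draw $X_0$ from its limit. For the Bernoulli prior, a schedule is therefore a $[0,1]$-valued martingale with mean $\eps$.

\begin{theorem}\label{thm:main}
For every $\lambda>0$ and $D\in[0,\rho)$,
\begin{align}
\Rmv(\lambda,D)=\inf\{C(\cW):\cW\text{ is admissible}\}. \label{eqn:main}
\end{align}
Every larger rate is achieved by Algorithm~\ref{alg:amp}, with a number of products that does not depend on $n$, and with polynomial-time encoding and decoding.
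\end{theorem}

Running times count real arithmetic operations, square roots and exponentials at unit cost.

\subsection{Explicit bounds and the sparse limit}

Define
\begin{align*}
\theta(\gamma)=\Big(1-\frac{L_D(\gamma)}{m(\gamma)}\Big)_+,\qquad \bar\theta(\gamma)=\max_{s\le\gamma}\theta(s).
\end{align*}

\begin{proposition}\label{prop:bounds}
We have
\begin{align}
\frac12\int_0^\infty\theta\,m\,\d\gamma\;\le\;\Rmv(\lambda,D)\;\le\;\frac12\int_0^\infty\bar\theta\,m\,\d\gamma. \label{eqn:bounds}
\end{align}
The first inequality is strict if there are $\gamma'<\gamma''$ with $m(\gamma')>L_D(\gamma')$ and $m(\gamma'')\le L_D(\gamma'')$.
\end{proposition}

For comparison, the unrestricted rate is (see Section~\ref{sec:cons})
\begin{align}
\Rsw(\lambda)=H(\pi)-\min_{0\le\gamma\le\lambda\rho}\Psi(\gamma),\qquad
\Psi(\gamma)=\frac12\int_0^\gamma m(s)\,\d s+\frac{(\lambda\rho-\gamma)^2}{4\lambda}. \label{eqn:SW}
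\end{align}
Here $\Psi$ is the replica symmetric potential.

\begin{remark}
Take the Bernoulli prior and suppose $\Psi$ has a unique minimizer $\gamma_{\sf B}$. The Bayes estimator has error $D_{\sf B}=m(\gamma_{\sf B})=\eps-\gamma_{\sf B}/\lambda$ with no message at all \cite{BDM,LM}. On $[0,\gamma_{\sf B}]$ we have $\Psi'=(m-L_{D_{\sf B}})/2$, and beyond it $\theta=0$. So the lower bound in \eqref{eqn:bounds} at $D=D_{\sf B}$ equals $\int_0^{\gamma_{\sf B}}(\Psi')_+$, the total height of the free energy barriers before the minimizer. When this is positive, Proposition~\ref{prop:bounds} with $\gamma''=\gamma_{\sf B}$ shows that crossing the hard phase takes a message rate strictly larger than the barrier.
\end{remark}

As $\eps\to0$ the bounds \eqref{eqn:bounds} agree to leading order, and the gap becomes a constant fraction of the binary entropy $h(\eps)$.

\begin{theorem}\label{thm:sparse}
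Let $\pi=\Ber(\eps)$ and $\lambda=c\,\eps^{-1}\log(1/\eps)$, with $c>0$ fixed. Then
\begin{align*}
\lim_{\eps\to0}\frac{\Rsw(\lambda)}{h(\eps)}=\Big(1-\frac c4\Big)_+,\qquad
\lim_{\eps\to0}\frac{\Rmv(\lambda)}{h(\eps)}=\begin{cases}1-c/4,&c\le2,\\ 1/c,&c\ge2.\end{cases}
\end{align*}
\end{theorem}

The first limit reflects the known all-or-nothing transition at $c=4$ \cite{BMR}. The second shows that the gap is of order $h(\eps)$ as soon as $c>2$, at half that signal-to-noise ratio.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\lambda$ and $D$. We say that a schedule \emph{has a margin} if, for some $\eta,\Gamma>0$,
\begin{align}
e_\cW(\gamma)\le\rho-\gamma/\lambda-\eta\qquad\text{for }0\le\gamma\le\Gamma, \label{eqn:margin}
\end{align}
and either $D>0$ and $\Gamma=\lambda(\rho-D)$, or $D=0$ and $X_0$ is $\cW_\Gamma$-measurable. The theorem rests on two propositions.

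\begin{proposition}\label{prop:conv}
If $R$ is achievable at distortion $D$, then for every $\eta>0$ there is a schedule with $C(\cW)\le R$ and $e_\cW\le L_D+\eta$.
\end{proposition}

\begin{proposition}\label{prop:ach}
If $\cW$ has a margin, then every $R>C(\cW)$ is achieved at distortion $D$ by Algorithm~\ref{alg:amp}, in polynomial time and with a bounded number of products.
\end{proposition}

We use two standard facts throughout. First,
\begin{align}
\Smmse(p,\gamma)=\min_{f:\reals\to[-b,b]}\ \sum_ap(a)\,\E\{(a-f(\sqrt\gamma a+N))^2\}. \label{eqn:min}
\end{align}
Hence $\Smmse$ is concave and $4b^2$-Lipschitz in $p$ for the $\ell_1$ norm. It is also non-increasing in $\gamma$. So every error curve is non-increasing and at most $m$, and shrinking the $\sigma$-fields of a schedule can only raise its curve. In particular, a schedule with a margin is admissible.

Second, let $y_\gamma=\gamma x+B_\gamma$, where $B$ is a standard Brownian motion in $\reals^n$ independent of $(x,V)$ and $V$ is arbitrary. The endpoint $y_\gamma$ is sufficient for the path up to time $\gamma$, and the I-MMSE identity \cite{GSV} states that
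\begin{align}
I(x;y_\gamma|V)=\frac12\int_0^\gamma\E\norm{x-\E\{x|V,y_s\}}^2\,\d s. \label{eqn:immse}
\end{align}
As $\gamma\to\infty$ this tends to $H(x|V)$. For example, $\frac12\int_0^\infty m=H(\pi)$.

We now deduce the theorem. Let $0<\beta<\min\{1,\rho\}$. Put $d=D$ if $D>0$ and $d=\beta$ if $D=0$, and let $\Gamma=\lambda(\rho-d)$ and $\eta=\beta d/2$. Take any schedule with $e_\cW\le L_D+\eta$ and modify it as follows. With probability $\beta$, independently of everything else, reveal $X_0$ at time $0$. If $D=0$, also reveal $X_0$ at time $\Gamma$.

On $[0,\Gamma]$ we have $L_D(\gamma)=\rho-\gamma/\lambda\ge d$, so the new curve is at most $(1-\beta)(L_D+\eta)\le L_D-\eta$. The new schedule therefore has a margin. When $D=0$, the old curve is at most $2\beta$ beyond $\Gamma$. In both cases the cost has increased by at most
\begin{align*}
\kappa(\beta)=\beta H(\pi)+\frac12\int_0^\infty\min\{m(\gamma),2\beta\}\,\d\gamma,
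\end{align*}
which tends to $0$ with $\beta$.

Let $R_*$ be the right side of \eqref{eqn:main}. Modifying the schedule of Proposition~\ref{prop:conv} gives $R_*\le R+\kappa(\beta)$ for every achievable $R$. Modifying a nearly optimal admissible schedule and applying Proposition~\ref{prop:ach} shows that every $R>R_*+\kappa(\beta)$ is achieved as claimed. Now let $\beta\to0$. \qedsymbol

\subsection{Proof of Proposition~\ref{prop:conv}}

By Gram--Schmidt we may assume that the queries are orthonormal. Since $Y$ is symmetric, $(I-P_{t-1})Yv_t=\sum_{s<t}\<Yv_s,v_t\>v_s$ is known before query $t$. The new part of the answer is $r_t=P_{t-1}Yv_t$. Its law is given by the usual conditioning lemma \cite{Bol,SER}.

\begin{lemma}\label{lem:cond}
Let $V$ be independent of $Z$, and let each $v_t$ be a function of $V$ and $Zv_1,\dots,Zv_{t-1}$. Conditionally on these variables, $P_{t-1}Zv_t\sim\normal(0,P_{t-1}+v_tv_t^\sT)$.
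\end{lemma}
\begin{proof}
Suppose that, conditionally on these variables, $P_{t-1}ZP_{t-1}$ is a GOE matrix on the range of $P_{t-1}$. This holds for $t=1$. Write it in an orthonormal basis that begins with $v_t$. By rotation invariance, its first column has the stated law and is independent of the remaining minor $P_tZP_t$, which is again GOE. This completes the induction.
\end{proof}

Take codes of rate $R$ that achieve distortion $D$. By adding one query, we may assume that $\hx$ lies in the span of $v_1,\dots,v_T$. Let $y_\gamma=\gamma x+B_\gamma$, with $B$ independent of $(x,\omega)$, and define
\begin{align*}
e_n(\gamma)=\frac1n\E\norm{x-\E\{x|M,\omega,y_\gamma\}}^2.
\end{align*}
We will simulate the decoder from the path $y$ and $o(n)$ extra nats, and conclude that $e_n\le L_D+\eta$.

\emph{Step 1: simulating the answers.} Fix $\sigma\in(0,1)$ and put $\lambda'=\lambda/(1-\sigma)$. Let $g_t',g_t''\sim\normal(0,I_n)$ and $\zeta_t\sim\normal(0,1)$ be independent of each other and of everything else. When the decoder asks $v_t$, round $\<x,v_t\>$ toward zero to get an integer $k_t$, and put $\delta_t=\<x,v_t\>-k_t$. Define a clock by
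\begin{align*}
\tau_0=0,\qquad \tau_t=\tau_{t-1}+\lambda'k_t^2/n,
\end{align*}
and set
\begin{align*}
z_t={\rm sign}(k_t)\sqrt{1-\sigma}\;\frac{y_{\tau_t}-y_{\tau_{t-1}}}{\sqrt{\tau_t-\tau_{t-1}}},\qquad
u_t=\sqrt{\frac\lambda n}\,\delta_tx+\sqrt\sigma\,g_t''.
\end{align*}
If $k_t=0$, set $z_t=\sqrt{1-\sigma}\,g_t'$ instead. Answer the query with
\begin{align*}
r_t=P_{t-1}(z_t+u_t)+\zeta_tv_t.
\end{align*}
The value of $\tau_t$ is determined before the path beyond $\tau_{t-1}$ is used. By the strong Markov property, given $(x,\omega)$ and the past,
\begin{align*}
z_t\sim\normal\big(\sqrt{\lambda/n}\,k_tx,\,(1-\sigma)I\big),\qquad
z_t+u_t\sim\normal\big(\sqrt{\lambda/n}\,\<x,v_t\>x,\,I\big).
\end{align*}
By Lemma~\ref{lem:cond}, $(x,M,\omega,r_1,\dots,r_T,\hx)$ has the same law as in the real experiment. We work with the simulation from now on.

\emph{Step 2: the extra information is $o(n)$.} Fix $\gamma\ge0$, and let $t_*$ be the largest $t\le T$ with $\tau_{t-1}\le\gamma$. Let $S_t=(k_t,u_t)$ for $t\le t_*$ and $S_t=(0,0)$ otherwise. Write $S=(S_1,\dots,S_T)$ and
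\begin{align*}
\cA=\big(M,\ \omega,\ (y_s)_{s\le\gamma},\ (g_t',\zeta_t)_{t\le T}\big).
\end{align*}
The event $\{t\le t_*\}$ is determined by $S_1,\dots,S_{t-1}$. On that event, $v_t$ is determined by these variables and $\cA$.

Expand $I(x;S|\cA)$ by the chain rule, in the order $k_1,u_1,k_2,u_2,\dots$. The integer entries contribute at most their joint entropy. Since $\sum_tk_t^2\le\norm x^2\le b^2n$, they form an integer vector of $\ell_1$ norm at most $b\sqrt{nT}$. There are at most $2^{2T+b\sqrt{nT}}$ such vectors. Each $u_t$ is the output of a Gaussian channel with fresh noise of variance $\sigma$ and input energy at most $\lambda b^2$, so it contributes at most $\lambda b^2/(2\sigma)$. Hence, uniformly in $\gamma$,
\begin{align}
I(x;S|\cA)\le(2T+b\sqrt{nT})\log2+\frac{\lambda b^2T}{2\sigma}=o(n). \label{eqn:leak}
\end{align}

\emph{Step 3: the error at clock time $\gamma$.} The vector $\tilde x=\sum_{t\le t_*}k_tv_t$ is a function of $(\cA,S)$, and
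\begin{align*}
\norm{x-\tilde x}^2=\norm{P_{t_*}x}^2+\sum_{t\le t_*}\delta_t^2\le\norm{P_{t_*}x}^2+T.
\end{align*}
If $t_*<T$, then $\tau_{t_*}>\gamma$, and so
\begin{align*}
\norm{P_{t_*}x}^2\le\norm x^2-\sum_{t\le t_*}k_t^2\le\norm x^2-n\gamma/\lambda'.
\end{align*}
If $t_*=T$, then $\norm{P_Tx}^2\le\norm{x-\hx}^2$, which is at most $nD$ with probability tending to one. In every case $\norm{P_{t_*}x}^2\le b^2n$. Therefore, uniformly in $\gamma$,
\begin{align}
\frac1n\E\norm{x-\tilde x}^2\le\max\{\rho-\gamma/\lambda',D\}+o(1)\le L_D(\gamma)+\sigma\rho+o(1). \label{eqn:tilde}
\end{align}

Next we remove $S$. Fix $s>0$ and let $y'=y_{\gamma+s}-y_\gamma$. The noise in $y'$ is independent of $(x,\cA,S)$. By data processing and \eqref{eqn:immse},
\begin{align*}
I(x;S|\cA)\ge I(y';S|\cA)&=I(x;y'|\cA)-I(x;y'|\cA,S)\\
&\ge\frac s2\Big(n\,e_n(\gamma+s)-\E\norm{x-\tilde x}^2\Big).
\end{align*}
Together with \eqref{eqn:leak} and \eqref{eqn:tilde}, this gives $e_n(\gamma+s)\le L_D(\gamma)+\sigma\rho+o(1)$. The function $L_D$ is $\lambda^{-1}$-Lipschitz, and $e_n\le\rho=L_D(0)$ on $[0,s]$. Thus
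\begin{align*}
e_n\le L_D+\sigma\rho+s/\lambda+o(1)
\end{align*}
uniformly on $[0,\infty)$. Choose $\sigma$ and $s$ small, and then fix $n$ so large that $e_n\le L_D+\eta$.

\emph{Step 4: reduction to one coordinate.} Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $X_0=x_J$, and let $\cW_\gamma$ be generated by $J$, $M$, $\omega$ and the paths $(y_{s,i})_{s\le\gamma}$ with $i\ne J$. This is a schedule. The $J$th coordinate of $B$ is independent of $X_0$ and $\cW_\gamma$ jointly, so $e_\cW=e_n$. By \eqref{eqn:immse},
\begin{align*}
nC(\cW)=H(x)-H(x|M,\omega)=I(x;M|\omega)\le nR.
\end{align*}
This proves the proposition. \qedsymbol

\subsection{Proof of Lemma~\ref{lem:SE}}

Let $\tilde g_k$ be independent standard Gaussian vectors, and put $g_k=P_kZv_k+(I-P_k)\tilde g_k$. By Lemma~\ref{lem:cond}, $g_k\sim\normal(0,I_n)$ given $(x,\omega)$ and the past. So the $g_k$ have the required joint law.

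We use induction on $k$, the case $k=0$ being trivial. Suppose the claim holds up to some $k<K$. For $j\le k$, the Lipschitz property gives $\norm{\hx^j-f_j(w^j,\bar y^j)}=o_P(\sqrt n)$. The variables
\begin{align*}
f_j(W_j,U_j)=\E\{X_0|W_j,U_0,\dots,U_j\}
\end{align*}
form a martingale, with second moments $q_j=\gamma_{j+1}/\lambda$. By the law of large numbers, for $j\le l\le k$,
\begin{align*}
\<\hx^j,\hx^l\>/n\to q_j,\qquad \<\hx^j,x\>/n\to q_j
\end{align*}
in probability. Since $0<q_0<\dots<q_k$, the limiting Gram matrix of $\hx^0,\dots,\hx^k$ is invertible. The Gram--Schmidt coefficients therefore converge, and with $q_{-1}=0$ we obtain
\begin{align*}
\<x,v_{k+1}\>/\sqrt n\to\sqrt{q_k-q_{k-1}}=\sqrt{\Delta_{k+1}/\lambda},\qquad
\norm{P_{k+1}x-(x-\hx^k)}=o_P(\sqrt n).
\end{align*}
Also $\norm{(I-P_{k+1})\tilde g_{k+1}}=O_P(1)$. Hence, up to a vector of norm $o_P(\sqrt n)$,
\begin{align*}
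P_{k+1}Yv_{k+1}=\sqrt{\Delta_{k+1}}\,(x-\hx^k)+g_{k+1}.
\end{align*}
Substituting this in the update for $y^{k+1}$ completes the induction. \qedsymbol

\subsection{Proof of Proposition~\ref{prop:ach}}\label{sec:ach}

We need two coding tools. The first is the conditional form of the strong functional representation lemma of Li and El Gamal \cite[Theorem 1 and Eq.~(2)]{LEG}. Let $(\xi,W,V)$ be finite-valued, and measure information in bits. Then $W$ can be realized as a function of $(\xi,V,\Omega)$, where $\Omega$ is independent of $(\xi,V)$ and
\begin{align}
H(W|V,\Omega)\le I(\xi;W|V)+\log_2\big(I(\xi;W|V)+1\big)+4. \label{eqn:sfrl}
\end{align}
We may take $\Omega$ finite-valued, by identifying it with the map $(\xi,V)\mapsto W$ that it selects.

The second tool is a Slepian--Wolf code that tolerates a few errors in the side information.

\begin{lemma}\label{lem:code}
Let $(A_j,F_j)_{j\le N}$ be i.i.d.\ pairs on finite alphabets, and let $\delta>0$. There are $c_0>0$ and a polynomial-time code that describes $(A_j)$ in at most $N(H(A_1|F_1)+\delta)$ nats, with the following property. With probability tending to one, the decoder recovers $(A_j)$ from the description and any sequence that differs from $(F_j)$ in at most $c_0N$ places.
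\end{lemma}
\begin{proof}
There are binary linear codes of rate arbitrarily close to one that correct a positive fraction of errors in polynomial time \cite{SS}. Write each $A_j$ as a binary word of fixed length. Send the syndrome of the resulting string, padded with zeros if necessary, under such a code. We can do this in $\delta N/3$ nats, and it allows the correction of a fraction $4\alpha$ of wrong symbols, for some $\alpha>0$.

By the Slepian--Wolf theorem \cite{SW}, there is a code of some fixed length $N_0$, with rate at most $H(A_1|F_1)+\delta/3$ and error probability at most $\alpha$. Apply it to consecutive groups of $N_0$ symbols, and send any leftover symbols verbatim. With probability tending to one, at most a fraction $2\alpha$ of the groups is decoded wrongly from $(F_j)$. Take $c_0=\alpha/N_0$. Changing $c_0N$ of the $F_j$ spoils at most a further fraction $\alpha+o(1)$ of the groups. The syndrome corrects all these errors.
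\end{proof}

\emph{Step 1: a finite schedule.} Let $\eta,\Gamma$ be as in \eqref{eqn:margin}. Take a grid $0=s_0<s_1<\dots<s_J=\Gamma$ of mesh at most $\delta$. Partition the simplex of laws on ${\cal X}$ into finitely many cells of $\ell_1$ diameter at most $\delta$, with each vertex in a cell of its own. Let $\cW'_\gamma\subseteq\cW_\gamma$ be generated by the cells containing $p_{s_j}$, for $s_j\le\gamma$. Write $e'$ for its error curve. Then $e'\ge e_\cW$, so $C(\cW')\le C(\cW)$.

The conditional law of $X_0$ given $\cW'_{s_j}$ is $\E\{p_{s_j}|\cW'_{s_j}\}$, which is within $\delta$ of $p_{s_j}$. So $e'(s_j)\le e_\cW(s_j)+4b^2\delta$. Since $e'$ is non-increasing, for small $\delta$ we get
\begin{align}
e'(\gamma)\le\rho-\gamma/\lambda-\eta/2\qquad\text{on }[0,\Gamma]. \label{eqn:margin2}
\end{align}
If $D=0$, then $\cW'_\Gamma$ still determines $X_0$.

Set $\gamma_0=0$ and $\gamma_{k+1}=\lambda(\rho-e'(\gamma_k))$, and let $W_k$ be a finite-valued variable generating $\cW'_{\gamma_k}$. This is the recursion \eqref{eqn:SE}. By \eqref{eqn:margin2}, $\gamma_{k+1}\ge\gamma_k+\lambda\eta/2$ as long as $\gamma_k\le\Gamma$. Let $K$ be the first index with $\gamma_K\ge\Gamma$. If $D>0$, then $e'(\gamma_K)\le D-\eta/2$. If $D=0$, then $W_K$ determines $X_0$.

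\emph{Step 2: the total rate.} Put $R_k=I(X_0;W_k|W_{k-1},U_k)$. Let $\bar e$ be the error curve of the schedule that holds $W_k$ on $[\gamma_k,\gamma_{k+1})$ for $k<K$, and $W_K$ on $[\gamma_K,\infty)$. Then $\bar e\ge e'$. The chain rule and \eqref{eqn:immse} give
\begin{align*}
H(\pi)&=\sum_{k=0}^KR_k+\sum_{k=0}^{K-1}I(X_0;U_{k+1}|W_k,U_k)+H(X_0|W_K,U_K)\\
&=\sum_{k=0}^KR_k+\frac12\int_0^\infty\bar e\,\d\gamma.
\end{align*}
Hence $\sum_kR_k\le C(\cW')<R$.

\emph{Step 3: the encoder.} Split the coordinates into blocks of a fixed length $\ell$. The hints of the fewer than $\ell$ leftover coordinates are sampled directly and sent verbatim. A superscript $\ell$ denotes $\ell$ independent copies.

For $k=0,\dots,K$ in turn, apply \eqref{eqn:sfrl} with $\xi=X_0^\ell$, $W=W_k^\ell$ and $V=W_{k-1}^\ell$, and call the resulting seed $\Omega_k$. Let $\omega$ contain an independent copy of each $\Omega_k$ for each block. The encoder uses these seeds to generate $w^0,\dots,w^K$, whose rows then have exactly the required i.i.d.\ law.

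Because $\Omega_k$ is independent of $(U_k^\ell,W_{k-1}^\ell)$,
\begin{align*}
I(U_k^\ell;W_k^\ell|W_{k-1}^\ell,\Omega_k)=I(U_k^\ell;W_k^\ell,\Omega_k|W_{k-1}^\ell)\ge\ell\,I(U_k;W_k|W_{k-1}).
\end{align*}
Subtract this from \eqref{eqn:sfrl}. Since $U_k$ is independent of the hints given $X_0$, we find
\begin{align*}
H(W_k^\ell|W_{k-1}^\ell,\Omega_k,U_k^\ell)
&\le\ell\big[I(X_0;W_k|W_{k-1})-I(U_k;W_k|W_{k-1})\big]+O(\log\ell)\\
&=\ell R_k+O(\log\ell).
\end{align*}
By martingale convergence, there is a quantizer $\varphi$ of $\reals$ into finitely many intervals such that replacing $U_k^\ell$ by $\varphi(U_k^\ell)$ raises this entropy by at most $1$.

Let $M_k$ be the description of $w^k$ given by Lemma~\ref{lem:code} with $\delta=1$. Here $A_j$ is block $j$ of $w^k$, and $F_j$ consists of block $j$ of $w^{k-1}$, block $j$ of $\varphi(\bar y^k)$, and the seed $\Omega_k$ of that block. These pairs are i.i.d.\ by Lemma~\ref{lem:SE}. The description depends only on $w^k$, so the encoder does not use $Y$. The total length is at most
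\begin{align*}
n\Big(\sum_kR_k+O(\ell^{-1}\log\ell)\Big)+O(1),
\end{align*}
which is below $nR$ once $\ell$, and then $n$, are large.

\emph{Step 4: the decoder.} Consider the run with the true hints. For $k\ge1$ the variable $U_k$ has a density, so Lemma~\ref{lem:SE} implies that $\varphi(y^k)$ and $\varphi(\bar y^k)$ differ in $o_P(n)$ places. For $k=0$ they are equal. By Lemma~\ref{lem:code}, with probability tending to one, every $w^k$ is recovered correctly from $(M_k,w^{k-1},\varphi(y^k),\omega)$. On this event the actual run coincides with the run with true hints, by induction on $k$.

If $D>0$, it follows that $\norm{\hx^K-x}^2/n\to e'(\gamma_K)<D$ in probability. If $D=0$, then $\hx^K=x$ on the same event. The decoder uses $K$ products, and all other steps take polynomial time. \qedsymbol

\section{Proofs of Theorems~\ref{thm:intro} and~\ref{thm:sparse}}\label{sec:cons}

We first justify \eqref{eqn:SW}. The replica formula \cite[Theorem 1]{LM}, rewritten using \eqref{eqn:immse}, states that $I(x;Y)/n\to\min_{\gamma\ge0}\Psi(\gamma)$. The diagonal of $Y$ changes $I(x;Y)$ only by $O(1)$, and $\Psi$ is increasing beyond $\lambda\rho$. Fano's inequality now gives the lower bound on $\Rsw$.

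Random binning gives the upper bound once we know that $-n^{-1}\log\prob(x|Y)$ concentrates. Let $x'\sim\pi^{\otimes n}$ be independent, and put $G=x'x'^\sT-xx^\sT$. Then
\begin{align*}
-\log\prob(x|Y)=-\sum_i\log\pi(x_i)+\log\E_{x'}\exp\Big(\frac12\sqrt{\frac\lambda n}\<Z,G\>-\frac\lambda{4n}\norm G_F^2\Big).
\end{align*}
This is $O(\sqrt n)$-Lipschitz in $Z$, and its mean over $Z$ changes by $O(1)$ when one $x_i$ changes. Its variance is therefore $O(n)$, by the Gaussian Poincar\'e and Efron--Stein inequalities. This proves \eqref{eqn:SW}.

For $\gamma\le\lambda\rho$ we can write
\begin{align}
\Psi(\gamma)=\frac12\int_0^\gamma m+\frac12\int_\gamma^\infty L_0\;\ge\;\frac12\int_0^\infty\min\{m,L_0\}. \label{eqn:psi}
\end{align}
Since $\theta m=m-\min\{m,L_0\}$ when $D=0$, it follows that
\begin{align}
\Rsw(\lambda)\le\frac12\int_0^\infty\theta\,m\,\d\gamma. \label{eqn:SWle}
\end{align}

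\subsection{Proof of Proposition~\ref{prop:bounds}}

Put $g=\min\{m,L_D\}=(1-\theta)m$. Every admissible schedule has $e_\cW\le g$, which gives the lower bound. For the upper bound, draw an independent uniform variable on $[0,1]$, and reveal $X_0$ as soon as $\bar\theta(\gamma)$ exceeds it. The error curve is $(1-\bar\theta)m\le L_D$.

Now let $\gamma'<\gamma''$ be as in the statement, and suppose the lower bound is an equality. Then there are admissible schedules, with conditional laws $p^j_\gamma$ and curves $e_j\le g$, such that $\int(g-e_j)\to0$. Each $e_j$ is non-increasing, so $e_j(\gamma'')\ge s^{-1}\int_{\gamma''}^{\gamma''+s}e_j$ for every $s>0$. As $g$ is continuous, we get $e_j(\gamma'')\to g(\gamma'')=m(\gamma'')$.

Let $f$ be the minimizer in \eqref{eqn:min} for $(\pi,\gamma'')$. Let $\phi(p)$ be the risk of $f$ under the prior $p$, minus $\Smmse(p,\gamma'')$. The function $\phi$ is continuous and non-negative. It vanishes only at $p=\pi$, because the posterior mean
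\begin{align*}
u\mapsto\partial_u\log\sum_ap(a)e^{au-\gamma''a^2/2}
\end{align*}
determines $p$. The risk of $f$ is affine in $p$, so
\begin{align*}
\E\phi(p^j_{\gamma''})=m(\gamma'')-e_j(\gamma'')\to0.
\end{align*}
By compactness of the simplex, $p^j_{\gamma''}\to\pi$ in $L^1$. By the martingale property, $p^j_{\gamma'}\to\pi$ in $L^1$ as well. Hence $e_j(\gamma')\to m(\gamma')>L_D(\gamma')$, which contradicts admissibility. \qedsymbol

\subsection{Proof of Theorem~\ref{thm:intro}}

Here $\pi=\Ber(\eps)$, $\rho=\eps$ and $D=0$. Define $Q(\gamma)=\eps-m(\gamma)\in[\eps^2,\eps)$ and $\Lambda(\gamma)=\gamma/Q(\gamma)$. The function $\Lambda$ is continuous, vanishes at $0$, and tends to infinity. Equation \eqref{eqn:fixed} reads $\Lambda(\gamma)=\lambda$. Moreover,
\begin{align}
m(\gamma)-\Big(\eps-\frac\gamma\lambda\Big)=Q(\gamma)\Big(\frac{\Lambda(\gamma)}\lambda-1\Big),\qquad
\theta=\min\Big\{1,\ \frac Qm\Big(\frac\Lambda\lambda-1\Big)_+\Big\}. \label{eqn:theta}
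\end{align}

(a) The hypothesis makes $\Lambda$ injective, hence increasing. The ratio $Q/m$ is also increasing. So $\theta$ is non-decreasing, and the two bounds in \eqref{eqn:bounds} coincide. Further, $m\le L_0$ before the solution of \eqref{eqn:fixed}, and $m\ge L_0$ after it. At this solution \eqref{eqn:psi} is an equality, and hence so is \eqref{eqn:SWle}. Thus $\Rmv=\Rsw$. The statement on running time is part of Theorem~\ref{thm:main}.

(b) Now $\Lambda$ is not injective. Conditioning on $X_0=1$ gives
\begin{align}
Q(\gamma)=\eps\int_\reals\Big(1+\frac{1-\eps}{\eps}\,e^{-u}\Big)^{-1}\frac{e^{-(u-\gamma/2)^2/(2\gamma)}}{\sqrt{2\pi\gamma}}\,\d u, \label{eqn:Q}
\end{align}
so $\Lambda$ is real analytic on $(0,\infty)$. Its derivative has the sign of $Q+\gamma m'$. By \cite{GWSV}, $-m'$ is the expected squared posterior variance, so $|m'|\le m/4$. Also $\gamma m(\gamma)\to0$ both at zero and at infinity, since $m$ is bounded, monotone and integrable. Hence $\Lambda'>0$ near both ends, and $\Lambda$ has finitely many critical points. As it is not injective, it has a local minimum in $(0,\infty)$.

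Let $\lambda_d>0$ be the smallest value of $\Lambda$ at such a local minimum, attained at $\gamma''$. Choose $\gamma'<\gamma''$ with $\Lambda(\gamma')>\lambda_d$. At $\lambda=\lambda_d$, Eq.~\eqref{eqn:fixed} has the solution $\gamma''$ and another one in $(0,\gamma')$. Conversely, suppose $\Lambda(s)=\Lambda(s')=\lambda$ with $s<s'$. The minimum of $\Lambda$ on $[s,\infty)$ is then attained at an interior point, so $\lambda\ge\lambda_d$. Thus $\lambda_d$ is the smallest $\lambda$ with several solutions.

Let $\lambda\in[\lambda_d,\Lambda(\gamma'))$. By \eqref{eqn:theta},
\begin{align*}
m(\gamma')>\eps-\gamma'/\lambda>\eps-\gamma''/\lambda\ge m(\gamma'')>0.
\end{align*}
The strict inequality of Proposition~\ref{prop:bounds}, together with \eqref{eqn:SWle}, gives $\Rmv(\lambda)>\Rsw(\lambda)$.

Finally, $\Rmv$ is non-increasing in $\lambda$ by \eqref{eqn:main}, and $\Rsw$ is continuous by \eqref{eqn:SW}. So for all $\lambda<\lambda_d$ close enough to $\lambda_d$, we have $\Rmv(\lambda)\ge\Rmv(\lambda_d)>\Rsw(\lambda)$. \qedsymbol

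\subsection{Proof of Theorem~\ref{thm:sparse}}

Put $\nu=\log(1/\eps)$ and $\tilde m(t)=m(t\nu)/\eps\in[0,1]$. By \eqref{eqn:Q}, $Q(t\nu)/\eps\to0$ for $t<2$. Since $\tilde m$ is monotone, it tends to $1$ uniformly on compact subsets of $[0,2)$. Also $\int_0^\infty\tilde m=2h(\eps)/(\eps\nu)\to2$. Therefore $\tilde m$ converges in $L^1$ to the indicator of $[0,2]$.

We have $L_0(t\nu)/\eps=(1-t/c)_+$. So $\theta(t\nu)$ and $\bar\theta(t\nu)$ both converge to $\min\{t/c,1\}$, uniformly on compact subsets of $[0,2)$. After division by $h(\eps)$, both bounds in \eqref{eqn:bounds} converge to
\begin{align*}
\frac12\int_0^2\min\{t/c,1\}\,\d t,
\end{align*}
which equals $1-c/4$ for $c\le2$ and $1/c$ for $c\ge2$.

Similarly, $\Psi(t\nu)/h(\eps)\to\frac12\min\{t,2\}+(c-t)^2/(4c)$, uniformly on $[0,c]$. For $t\le2$ the limit equals $c/4+t^2/(4c)$. For $t\ge2$ it is at least $1$, with equality at $t=c$. Its minimum is thus $\min\{c/4,1\}$, and \eqref{eqn:SW} gives the limit of $\Rsw/h(\eps)$. \qedsymbol

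\end{document}
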